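\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{palatino,amsmath,amssymb,amsthm,mathtools}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cZ}{\mathcal{Z}}

\title{Unsupervised State Aggregation for Greedy and Optimal Policies\\
in Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive state aggregation lets a reinforcement learning (RL) algorithm spend
its memory on the states which it actually visits. Barker and Ras showed that,
in a uniformly random and nearly deterministic environment with $S$ states,
their algorithm PASA attains small Bellman error with order $\sqrt S\log^2S$
cells. Their argument needs the policy to be chosen independently of the
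environment, so it does not reach greedy or optimal policies.

We extend the guarantee to two classes of policy which depend on the
environment. The first consists of policies computed by a planner which inspects
at most $q$ transitions per decision, with arbitrary bounded rewards. The second
contains the exact optimal policy, and every other policy determined by the
optimal value function, when the rewards have independent priors of bounded
density. The prior on transitions need not be uniform, provided that no successor
has probability above a constant multiple of $1/S$.

At noise level $\delta$, we prove that PASA makes the Bellman error arbitrarily
small, with arbitrarily high probability, using $O(n\log(2+S/n))$ cells. Here
$n=\sqrt{qS}+\delta S$ for the first class and $n=\sqrt S+\delta S$ for the
second. In particular, $O(\sqrt S\log S)$ cells suffice to evaluate the optimal
policy when $\delta=O(S^{-1/2})$. Some restriction on the policy is necessary:
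when $q$ is proportional to $S$, every unsupervised aggregation may need order
$S$ cells.
\end{abstract}

\noindent\textbf{Keywords:} reinforcement learning, unsupervised learning, state
aggregation, optimal policies, random mappings

\section{Introduction}

An RL algorithm which cannot store a value for every state has to approximate the
value function (VF), and the quality of its estimate depends on where the
approximation is made fine. This choice can be learned, either from estimates of
VF error \cite{Munos,Menache} or from visit frequencies
\cite{Menache,Bernstein}. Methods of the second kind are called
\emph{unsupervised}. They are cheap, and they are useful when the agent spends
most of its time in a small set of states.

Barker and Ras \cite{BR17} introduced such a method, PASA (``Probabilistic
Adaptive State Aggregation''), and analysed it under a uniform prior on the
transition function. Their theorem gives small Bellman error with
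$K\sqrt S\ln S\log_2S$ cells, where $K>\sqrt{\pi/8}$, once the noise is below an
unspecified level which may depend on $S$. The extended version \cite{BR19}
adds a convergence proof and keeps the same order of cells. We know of no later
published improvement.

Their analysis rests on the birthday problem: each new state on the agent's path
has a fresh uniform successor, so the path soon closes into a cycle. This
reasoning fails when actions are chosen because of where they lead, as they are
under a greedy policy. The difficulty is real, since a typical random environment
admits policies which keep a constant fraction of all states in use
(Proposition \ref{necessary}).

Related probabilistic results do not settle the matter. The cycles and iterated
images of a uniform random mapping are well understood \cite{FO}, and
birthday-type bounds are known for Markov chains \cite{KMPT} and for spanning
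trees of dense graphs \cite{ANS}, but in these models the edges are not selected
by optimisation. Mathieu and Wilson \cite{MW} study the optimal cycle for average
cost in a complete graph with independent exponential weights, which is a
different model and criterion. Rewards of bounded density, which we use below,
are a standard assumption in smoothed analysis, where they serve to bound running
times \cite{LS}.

Our aim is to show that planning and optimising preserve the concentration which
PASA exploits. Section \ref{algorithm} recalls the algorithm, which we leave
unchanged. Section \ref{theoretic} proves the main result, Theorem \ref{main}.
Besides covering planned and optimal policies, the theorem removes a factor
$\ln S$ from the bound of \cite{BR17}, gives an explicit dependence on the noise,
and allows non-uniform priors, a possibility raised in \cite{BR17}.

\section{The PASA algorithm}
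\label{algorithm}

\subsection{Formal setting}

There is a set $\cS$ of $S$ states, and there are $A$ actions. We write $e=(s,a)$
for a state-action pair, $P(\cdot|e)$ for the transition function and
$R(e)\in[0,1]$ for the reward. The discount factor is $\gamma\in[0,1)$, and
$H\coloneqq1/(1-\gamma)$. The environment $(P,R)$ is drawn from a prior. A policy
$\pi$ is then chosen, possibly using the environment, and is held fixed while it
is evaluated. The resulting Markov chain eventually enters a closed communicating
class, and $\psi$ denotes the stationary distribution of that class.

A state aggregation is a partition of $\cS$ into $X$ cells. A VF estimate
$\hat Q$ is constant on each cell for each action. As in \cite{BR17}, its score is
\[
L\coloneqq\sum_s\psi_s\sum_a\big(T\hat Q(s,a)-\hat Q(s,a)\big)^2,\qquad
T\hat Q(e)\coloneqq R(e)+\gamma\sum_{y,a}P(y|e)\pi(a|y)\hat Q(y,a).
\]

Call a state \emph{isolated} if it forms a cell by itself. We call an RL algorithm
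\emph{suitable} if the estimate which it assigns to a partition takes values in
$[0,H]$ and satisfies $T\hat Q(s,\cdot)=\hat Q(s,\cdot)$ at each isolated state
with $\psi_s>0$. The fixed point of $T$ followed by any averaging within cells
has both properties. This includes the usual limit of SARSA with state
aggregation when all actions have positive probability \cite{SJJ}. For a suitable
algorithm,
\begin{equation}
\label{score}
L\le AH^2M,\qquad M\coloneqq\psi(\{s:s\text{ is not isolated}\}).
\end{equation}

\subsection{Details of the algorithm}

PASA begins with $B$ fixed cells, each with at least two states, where
$B<X\le S$. It stores a vector $\rho$ with $1\le\rho_k\le B+k-1$. At stage
$k=1,\dots,X-B$, cell $\rho_k$ is divided by a fixed rule into two parts whose
sizes differ by at most one. One part keeps its index and the other receives the
index $B+k$. We call a cell \emph{divisible} if it has at least two states.
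Dividing any other cell produces an empty part.

Let $\bar{\mathcal X}_i$ be cell $i$ at the moment of its creation. The algorithm
also stores $\bar u\in[0,1]^X$, and in iteration $t$ it performs the update
\[
\bar u_i\gets\bar u_i+\eta\big(I_{\{s(t)\in\bar{\mathcal X}_i\}}-\bar u_i\big),
\]
where $I$ is the indicator function and $\eta\in(0,1]$.

Every $\nu$ iterations there is a \emph{revision} of $\rho$. The algorithm sets
$u\gets\bar u$ and goes through the stages in order. At stage $k$, consider the
partition given by $\rho_1,\dots,\rho_{k-1}$. Let $u^*$ be the largest $u_i$ over
its divisible cells. Let $u^\circ$ be $u_{\rho_k}$ if cell $\rho_k$ is divisible,
and zero otherwise. If $u^*-u^\circ$ exceeds a threshold $\vartheta>0$, then
$\rho_k$ is reset to the first divisible cell attaining $u^*$. In either case the
stage ends with $u_{\rho_k}\gets u_{\rho_k}-u_{B+k}$.

\subsection{A basic property of PASA}

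We need only one fact about the algorithm, namely that it isolates every
sufficiently frequent state. The stage-by-stage induction below follows the
convergence argument of Barker and Ras \cite{BR17,BR19}.

\begin{lemma}
\label{pasa}
Let $1\le N\le S$ and $X-B>N\log_2(8S/N)$. For every joint distribution of
$(P,\pi)$ and every $\alpha>0$ there are non-random $\vartheta,\eta,\nu,t_0$ such
that, in each iteration $t\ge t_0$, with probability at least $1-\alpha$, all
states with $\psi_s>2/N$ are isolated.
\end{lemma}

\begin{proof}
Let $\Delta=\{\psi(U)-\psi(U'):U,U'\subseteq\cS\}$. This consists of finitely
many random variables, each with at most countably many atoms. We can therefore
fix $\vartheta\in(0,1/N]$ with $\Pr(\vartheta\in\Delta)=0$, and then
$\zeta\in(0,\vartheta)$ such that $\operatorname{dist}(\vartheta,\Delta)>\zeta$
with probability at least $1-\alpha/2$. Call a revision \emph{accurate} if at its
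start $|\bar u_i-\psi(\bar{\mathcal X}_i)|\le\zeta/(2X)$ for all $i$.

Suppose that the agent was in its closed class at the previous revision. The sets
$\bar{\mathcal X}_i$ have not changed since then. On this class, for each set $U$
we can write $I_U-\psi(U)=v-P^\pi v$, where $P^\pi$ is the transition matrix.
Summation by parts expresses $\bar u_i-\psi(\bar{\mathcal X}_i)$ as a martingale
sum of variance $O(\eta)$ plus a remainder $O(\eta+(1-\eta)^\nu)$, with constants
depending only on the chain. Take $\nu=\lceil\eta^{-2}\rceil$. For each chain, the
conditional probability of an inaccurate revision then tends to zero with $\eta$,
uniformly in the earlier history. By dominated convergence we can choose $\eta$,
and then $t_0$, so that for each $t\ge t_0$ the latest $X-B$ revisions are all
accurate with probability at least $1-\alpha/2$. Assume this event, and also
$\operatorname{dist}(\vartheta,\Delta)>\zeta$.

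Define the \emph{true gap} at stage $k$ as $u^*-u^\circ$ with every $u_i$ replaced
by the $\psi$-mass of cell $i$. It belongs to $\Delta$. Consider an accurate
revision which leaves $\rho_1,\dots,\rho_{k-1}$ unchanged. At stage $k$ each
relevant $u_i$ is within $\zeta/2$ of the mass of its cell, so $\rho_k$ is reset
exactly when the true gap exceeds $\vartheta$. After a reset the true gap is at
most $\zeta$. By induction on $k$, after the $k$th of our accurate revisions the
true gaps at stages $1,\dots,k$ are at most $\vartheta$, and the remaining ones do
not change $\rho_1,\dots,\rho_k$. Thus in iteration $t$ all true gaps are at most
$\vartheta$.

Suppose that at every stage the chosen cell is divisible and has mass at least
$1/N$. Chosen cells with sizes in $(2^j,2^{j+1}]$ are disjoint, because the parts
of such a cell have size at most $2^j$. Hence
\[
X-B\le\sum_{j\ge0}\min\{N,S/2^j\}\le N\big(\log_2(S/N)+3\big),
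\]
which is a contradiction. So at some stage the chosen cell is indivisible or has
mass below $1/N$. At that stage every divisible cell has mass at most
$1/N+\vartheta\le2/N$. Any state of greater mass is already isolated, and later
stages keep it so.
\end{proof}

\section{Result regarding Bellman error for greedy and optimal policies}
\label{theoretic}

The idea behind the main result is to count collisions between long paths, in
place of following a single path forwards. If many states lie at the end of a
long path, then many pairs of such states share a successor. Each shared
successor reduces the number of states which lie at the end of a still longer
path. This argument only ever resamples two transitions at a time, so it can
tolerate a policy which depends on the environment.

We make four assumptions. The first three correspond to those of \cite{BR17},
where $\kappa=1$.
\begin{enumerate}
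\item[(1)] $P(y|e)=(1-\delta)I_{\{f(e)=y\}}+\delta P_2(y|e)$, where $f$ maps pairs
to states and $P_2$ is any transition function.
\item[(2)] The entries $f(e)$ are independent under the prior, and
$\mu_e(y)\coloneqq\Pr(f(e)=y)\le\kappa/S$ for all $e$ and $y$.
\item[(3)] Each state $s$ has a preferred action $\sigma(s)$ with
$\pi(\sigma(s)|s)\ge1-\delta$.
\end{enumerate}
The fourth assumption says how $\sigma$ may depend on the environment. Either one
of the following is enough.
\begin{enumerate}
\item[(4a)] \emph{Planned policies.} For each $s$, the action $\sigma(s)$ is
computed by a procedure which adaptively reads at most $q$ entries of $f$, among
them $f(s,\sigma(s))$. All other information used by these procedures is jointly
independent of $f$.
\item[(4b)] \emph{Value-based policies.} The function $P_2$ is non-random. The
rewards $R(e)$ are independent of each other and of $f$, and have prior densities
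$\omega_e\le\phi$. Each state has a non-random, finite, non-empty set $\Xi_s$ of
distributions over actions. The map $\sigma$ is any measurable function of the
unique solution $Q$ of
\begin{equation}
\label{bellman}
Q=R+\gamma PV_Q,\qquad V_Q(s)\coloneqq\max_{\xi\in\Xi_s}\sum_a\xi(a)Q(s,a).
\end{equation}
\end{enumerate}

A policy independent of $f$ satisfies (4a) with $q=1$. When $(R,P_2)$ is
independent of $f$, (4a) also covers greedy lookahead to depth $j$ in the model
$f$, with $q\le A+\dots+A^j$, and planners such as sparse sampling \cite{KMN} with
$q-1$ simulator calls and a random seed fixed in advance.

In (4b), taking $\Xi_s$ to be the point masses gives the optimal VF of the noisy
environment $P$. Thus the optimal policy and its $\delta$-greedy version are
covered. Taking $\Xi_s$ to be the $\delta$-greedy distributions covers the best
$\delta$-greedy policy. Taking $\Xi_s=\{\pi_0(\cdot|s)\}$ covers one exact
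improvement step from a given policy $\pi_0$.

Put $g(s)\coloneqq f(s,\sigma(s))$. After $k$ steps without noise the agent is in
the image $g^k(\cS)$, so our task is to bound the size of this image. Let $\cC$ be
the set of states on cycles of $g$.

Fix an integer $k\ge1$ and non-random weights $\ell:\cS\to[1/k,1]$, and write
$\ell(W)=\sum_{s\in W}\ell(s)$. A \emph{path} is a non-empty sequence of distinct
states, each mapped by $g$ to the next. For $\tau\in(0,1)$, let $U=U_\tau$ be the
set of last states of paths of weight greater than $\tau$. Whether $s\in U$ is
determined by the values of $g$ at states other than $s$. Let $n_y$ be the number
of $s\in U$ with $g(s)=y$. A \emph{leaf} is a state of $U\cup\cC$ with no preimage
in $U\cup\cC$. Define
\[
G(\tau)\coloneqq\E\,\ell(U\cup\cC),\qquad
D(\tau)\coloneqq\E(\text{number of leaves}).
\]

The map $g$ sends $U\cup\cC$ into itself, since a path either extends by one step
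or closes a cycle. The number of leaves is therefore $|U\cup\cC|-|g(U\cup\cC)|$,
and so
\begin{equation}
\label{collisions}
D(\tau)\ge\sum_y\E(n_y-1)_+=\sum_y\E\,\frac{n_y(n_y-1)}{n_y},
\end{equation}
where $0/0=0$. The next lemma holds for any random map $g$.

\begin{lemma}
\label{peel}
Let $b,b'>0$. If $G(\tau)\le\sqrt{bD(\tau)}+b'$ for all $\tau\in(0,1)$, then
$\E|g^k(\cS)|\le k(b+b')$.
\end{lemma}

\begin{proof}
For $s\notin\cC$ let $h(s)$ be the greatest weight of a path ending at $s$. For
$s\in\cC$ let $h(s)=\infty$. Then $U_\tau\cup\cC=\{s:h(s)>\tau\}$, and $s$ is a
leaf exactly when $h(s)-\ell(s)\le\tau<h(s)$. The function
\[
m(\tau)\coloneqq\E\sum_s\min\{\ell(s),(h(s)-\tau)_+\}
\]
is continuous, non-increasing and piecewise linear. It satisfies $m\le G$, and
$m'=-D$ apart from finitely many points.

If $m(1)>b'$, the hypothesis gives $(m-b')^2\le-bm'$ almost everywhere on $(0,1)$.
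The derivative of $1/(m-b')$ is then at least $1/b$, so $m(1)-b'\le b$. In all
cases, therefore, $m(1)\le b+b'$.

A state $s\in g^k(\cS)$ either lies on a cycle or ends a path of $k+1$ states. In
both cases $h(s)\ge1+\ell(s)$, so $s$ contributes $\ell(s)\ge1/k$ to the sum
defining $m(1)$.
\end{proof}

We first apply this to planned policies.

\begin{lemma}
\label{planner}
Under (2) and (4a), $\E|g^k(\cS)|\le3A\kappa S/k+4A\kappa^2qk$ for all $k\ge1$.
\end{lemma}

\begin{proof}
Condition on the additional information, so that $g$ is a function of $f$. Take
$\ell\equiv1/k$, and fix $\tau\in(0,1)$ and a state $y$. For $e=(s,a)$ let
$\mathcal E_e$ be the event that $s\in U$, $\sigma(s)=a$ and $f(e)=y$. Then
$n_y=\sum_eI_{\mathcal E_e}$.

Let $f^e$ be $f$ with its entry at $e$ changed to $y$, and define $f^{e,e'}$ in the
same way for two entries. Put
\[
\mathcal P=\{e:f^e\in\mathcal E_e\},\qquad
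\lambda=\sum_{e\in\mathcal P}\mu_e(y).
\]
Whether $e\in\mathcal P$ does not depend on $f(e)$, so $\E\lambda=\E n_y$.

If $e=(s,a)\in\mathcal P$, then under $f^e$ some path of at most $k$ states shows
that $s\in U$. Let $W_e$ be the set of entries of $f^e$ read in computing $g$ at
these states. Then $e\in W_e$ and $|W_e|\le kq$, and every map which agrees with
$f^e$ on $W_e$ lies in $\mathcal E_e$.

Call $e,e'\in\mathcal P$ \emph{compatible} if $e'\notin W_e$ and
$e\notin W_{e'}$. In that case $e\ne e'$ and
$f^{e,e'}\in\mathcal E_e\cap\mathcal E_{e'}$. The sum of $\mu_e(y)\mu_{e'}(y)$ over
ordered compatible pairs is at least $\lambda^2-2\lambda kq\kappa/S$. Also
$n_y(f^{e,e'})\le d+2$, where $d=|f^{-1}(y)|$ has mean at most $A\kappa$. By the
independence of the entries, and then the Cauchy--Schwarz inequality,
\begin{align*}
\E(n_y-1)_+
&=\sum_{e\ne e'}\mu_e(y)\mu_{e'}(y)\,
\E\,\frac{I_{\{f^{e,e'}\in\mathcal E_e\cap\mathcal E_{e'}\}}}{n_y(f^{e,e'})}\\
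&\ge\E\,\frac{\lambda^2}{d+2}-\frac{kq\kappa}{S}\E\lambda
\ \ge\ \frac{(\E n_y)^2}{A\kappa+2}-\frac{kq\kappa}{S}\E n_y.
\end{align*}

Now sum over $y$, using \eqref{collisions}, $\sum_yn_y=|U|$ and
$A\kappa+2\le3A\kappa$. We obtain
$(\E|U|)^2\le3A\kappa SD+3A\kappa^2qk\,\E|U|$, and hence
\[
\E|U|\le\sqrt{3A\kappa SD}+3A\kappa^2qk.
\]

A state $y\in\cC\setminus U$ lies on a cycle of at most $k$ states. Computing
$g(y),\dots,g^k(y)$ reads at most $kq$ entries, and one of these must then equal
$y$. Each newly read entry does so with conditional probability at most
$\kappa/S$. Summing over $y$ gives $\E|\cC\setminus U|\le kq\kappa$. Lemma
\ref{peel} therefore applies with $b=3A\kappa S/k^2$ and $b'=4A\kappa^2q$.
\end{proof}

An optimal action can depend on the whole environment, so (4b) needs a different
argument. We begin with a bound for maps whose distribution is a product
distribution multiplied by a factor which no single coordinate can change by much.

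\begin{lemma}
\label{tilted}
Let $p$ be a stochastic matrix on $\cS$ and put $K_p=\sum_s\max_yp(s,y)$. Suppose
that the probability of the map $g$ is proportional to $J(g)\prod_sp(s,g(s))$,
where $J>0$ and $J(g)\le\beta J(g')$ whenever $g$ and $g'$ differ at one state.
Then, for all $k\ge1$,
\[
\E|g^k(\cS)|\le50\beta^4(S/k+K_pk).
\]
\end{lemma}

\begin{proof}
Necessarily $\beta\ge1$. Conditionally on all the other values of $g$, and for
$s\ne s'$,
\begin{equation}
\label{resample}
\begin{split}
\Pr(g(s)=y\mid\text{rest})&\le\beta p(s,y),\\
\Pr(g(s)=g(s')=y\mid\text{rest})&\ge\beta^{-2}p(s,y)p(s',y).
\end{split}
\end{equation}
Define $\ell(s)^2=\max\{k^{-2},\max_yp(s,y)\}$ and $\Lambda=\sum_s\ell(s)^2$, so
that $\Lambda\le S/k^2+K_p$. Fix $\tau\in(0,1)$ and write $v_y=\Pr(n_y\ge1)$.

\emph{Collisions.} For $s\ne s'$, let $\mathcal E_{s,s'}$ be the event that each of
$s,s'$ ends a path of weight greater than $\tau$ which avoids the other. This
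event does not involve $g(s)$ or $g(s')$. Let $g'$ be $g$ with both of these
values changed to $y$.

We claim that $n_y(g')\le n_y(g)+3$. Suppose that $z\notin\{s,s'\}$ is counted in
$n_y(g')$ but not in $n_y(g)$. A $g'$-path showing that $z\in U$ must pass through
$s$ or $s'$, and hence through $y$. Since $g'(z)=y$, the state $z$ is the
predecessor of $y$ on a cycle of $g'$. There is at most one such state, which
proves the claim. By \eqref{resample},
\begin{equation}
\label{pairs}
\beta^2\,\E(n_y-1)_+\ge
\E\Bigg(\frac1{n_y+3}\sum_{s\ne s'}I_{\mathcal E_{s,s'}}\,p(s,y)p(s',y)\Bigg).
\end{equation}

For $s\in U$ choose a path $W_s$ of weight greater than $\tau$ which ends at $s$
and has as few states as possible. Then $\ell(W_s)\le2$. Put
$\lambda_y=\sum_{s\in U}p(s,y)$. If $s,s'\in U$, $s'\notin W_s$ and
$s\notin W_{s'}$, then $\mathcal E_{s,s'}$ holds. So the inner sum in \eqref{pairs}
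is at least
\[
\lambda_y^2-2\sum_{s\in U}\sum_{s'\in W_s}p(s,y)p(s',y).
\]
We have $\sum_yp(s,y)p(s',y)\le\min\{\ell(s)^2,\ell(s')^2\}\le\ell(s)\ell(s')$.
Summing \eqref{pairs} over $y$ and using \eqref{collisions} therefore gives
\[
\beta^2D\ge\sum_y\E\,\frac{\lambda_y^2}{n_y+3}-\frac43G.
\]

The first inequality in \eqref{resample} gives $\E\lambda_y\ge\beta^{-1}\E n_y$.
Since $x^2/(x+3)$ increases for $x\ge0$ and $v_y\le\min\{1,\E n_y\}$, the
Cauchy--Schwarz inequality yields
\[
\E\,\frac{\lambda_y^2}{n_y+3}\ge\frac{(\E n_y)^2}{\beta^2(\E n_y+3)}
\ge\frac{v_y^2}{4\beta^2}.
\]
Consequently
\begin{equation}
\label{vsum}
\sum_yv_y^2\le4\beta^4D+\tfrac{16}3\beta^2G.
\end{equation}

\emph{Short cycles.} Let $\cZ$ be the union of the cycles of weight at most $1$.
As $g$ permutes $\cZ$, we have $\ell(\cZ)=\sum_{z\in\cZ}\ell(g(z))$. The terms with
$\ell(g(z))<\ell(z)/2$ contribute at most $\ell(\cZ)/2$, so the other terms
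contribute at least $\ell(\cZ)/2$.

Let $\mathcal B_{y,z}$ be the event that there is a path from $y$ to $z$ of weight
at most $1$. It does not involve $g(z)$, and it holds whenever $z\in\cZ$ and
$g(z)=y$. For fixed $y$, the states $z$ for which it holds form an initial part of
the orbit of $y$, of total weight at most $1$. Using \eqref{resample} and
$p(z,y)\le\ell(z)^2$,
\begin{equation}
\label{short}
\begin{split}
\E\,\ell(\cZ)
&\le2\sum_y\ell(y)\sum_{z:\,\ell(z)\le2\ell(y)}\beta\ell(z)^2\Pr(\mathcal B_{y,z})\\
&\le4\beta\sum_y\ell(y)^2\sum_z\ell(z)\Pr(\mathcal B_{y,z})\le4\beta\Lambda.
\end{split}
\end{equation}

\emph{Combining the bounds.} Let $y\in U\cup\cC$ have $n_y=0$. If $y\notin\cC$
then $y$ is a leaf. If $y\in\cC$ then its predecessor on the cycle is not in $U$,
so $y\in\cZ$. By the Cauchy--Schwarz inequality the expected weight of the leaves
is at most $\sqrt{\Lambda D}$. With \eqref{vsum} and \eqref{short} this gives
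\begin{align*}
G&\le\Big(\Lambda\sum_yv_y^2\Big)^{1/2}+\sqrt{\Lambda D}+4\beta\Lambda\\
&\le3\beta^2\sqrt{\Lambda D}+\tfrac12G+\tfrac83\beta^2\Lambda+4\beta\Lambda.
\end{align*}
Thus $G\le6\beta^2\sqrt{\Lambda D}+14\beta^2\Lambda$. Apply Lemma \ref{peel} with
$b=36\beta^4\Lambda$ and $b'=14\beta^2\Lambda$.
\end{proof}

We now condition on the entire value function. This fixes the preferred actions,
yet it leaves the transitions random, because a change of successor can be offset
by a change of reward. The calculation is an elementary instance of the change of
variables behind the Kac--Rice formula \cite{AW}.

\begin{lemma}
\label{optimal}
Under (1), (2) and (4b), $\E|g^k(\cS)|\le50H^4S/k+50A\kappa\phi H^5k$ for all
$k\ge1$.
\end{lemma}

\begin{proof}
\emph{The joint density.} Break ties in \eqref{bellman} in a fixed order. Then
$V_Q=\Pi_QQ$, where the stochastic $S\times SA$ matrix $\Pi_Q$ depends only on $Q$
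and takes finitely many values. For fixed $f$, the map $Q\mapsto Q-\gamma PV_Q$ is
a bijection of $\mathbb R^{SA}$, by the contraction mapping theorem. It is
piecewise linear, with Jacobian determinant
\[
J(Q,f)=\det(\mathrm{Id}-\gamma P\Pi_Q)>0.
\]
Changing variables from $R$ to $Q$ on each piece shows that $(Q,f)$ has joint
density
\begin{equation}
\label{density}
J(Q,f)\prod_ew_e(Q,f(e)),
\end{equation}
where
\[
w_e(Q,y)=\mu_e(y)\,\omega_e\Big(Q(e)-\gamma(1-\delta)V_Q(y)
-\gamma\delta\sum_zP_2(z|e)V_Q(z)\Big)\le\frac{\kappa\phi}S.
\]
Put $Z_e(Q)=\sum_yw_e(Q,y)$, which is almost surely positive, and
$p_e(y)=w_e(Q,y)/Z_e(Q)$. Given $Q$, the probability of $f$ is proportional to
$J(Q,f)\prod_ep_e(f(e))$.

\emph{The effect of one entry.} Let $J_e$ be the minor of
$\mathrm{Id}-\gamma P\Pi_Q$ obtained by deleting row and column $e$. Only row $e$
of this matrix involves $f(e)$, so $J_e$ does not. By Cramer's rule, and because
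$P\Pi_Q$ is stochastic,
\begin{equation}
\label{cramer}
\frac{J_e}J=\sum_{j\ge0}\gamma^j\big[(P\Pi_Q)^j\big]_{e,e}\in[1,H].
\end{equation}
Changing one entry of $f$ therefore changes $J$ by a factor of at most $H$.

Condition on $Q$, which determines $\sigma$, and on all entries $f(s,a)$ with
$a\ne\sigma(s)$. Then $g$ satisfies the hypothesis of Lemma \ref{tilted} with
$\beta=H$ and $p(s,\cdot)=p_{(s,\sigma(s))}$. Moreover
\begin{equation}
\label{Kbound}
K_p\le\frac{\kappa\phi}S\sum_e\frac1{Z_e(Q)}.
\end{equation}

\emph{The normalising constants.} It remains to show that $\E(1/Z_e)\le H$.
Integrate $1/Z_e$ against \eqref{density} and use $J\le J_e$. The sum over $f(e)$
then cancels $Z_e$. As $Q(e)\in[0,H]$, we obtain
\[
\E\,\frac1{Z_e}\le\int_0^H\Bigg(\sum_{f_{-e}}\int_{\mathbb R^{SA-1}}
J_e\prod_{e'\ne e}w_{e'}(Q,f(e'))\,dQ_{-e}\Bigg)dQ(e),
\]
where the subscript $-e$ omits coordinate $e$.

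Fix $Q(e)$ and $f_{-e}$. The map $Q_{-e}\mapsto(Q-\gamma PV_Q)_{-e}$ is again a
piecewise linear bijection, by the contraction mapping theorem, and its Jacobian
determinant is $J_e$. Since each $\omega_{e'}$ integrates to one, the inner
integral equals $\prod_{e'\ne e}\mu_{e'}(f(e'))$. The expression in parentheses
therefore equals one, and $\E(1/Z_e)\le H$.

By \eqref{Kbound}, $\E K_p\le A\kappa\phi H$. Taking expectations in the
conditional bound from Lemma \ref{tilted} finishes the proof.
\end{proof}

In both cases we have shown that $\E|g^k(\cS)|\le c_1S/k+c_2k$ for all $k\ge1$,
where
\[
(c_1,c_2)\coloneqq
\begin{cases}
(3A\kappa,\ 4A\kappa^2q)&\text{under (4a)},\\
(50H^4,\ 50A\kappa\phi H^5)&\text{under (4b)}.
\end{cases}
\]

\begin{theorem}
\label{main}
Assume (1), (2), (3) and either (4a) or (4b).
\begin{enumerate}
\item[(i)] $\E|\cC|\le3\sqrt{c_1c_2S}$.
\item[(ii)] Let $1\le N\le S$ and $X-B>N\log_2(8S/N)$. There are non-random
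parameters $\vartheta,\eta,\nu$ such that PASA with a suitable RL algorithm
satisfies, in every sufficiently late iteration,
\[
\E L\le6AH^2\left(\frac{\sqrt{c_1c_2S}}N+\sqrt{\frac{c_1\delta S}N}\right).
\]
\item[(iii)] Let $n=\sqrt{qS}+\delta S$ under (4a) and $n=\sqrt S+\delta S$ under
(4b). For all $\epsilon_1,\epsilon_2>0$ there is a constant $K$, depending only on
$\epsilon_1,\epsilon_2,A,\gamma,\kappa$ and, under (4b), $\phi$, with the following
property. If
\[
X-B\ge Kn\log_2(2+S/n),
\]
then there are non-random parameters for which
$\Pr(L\le\epsilon_2)\ge1-\epsilon_1$ in every sufficiently late iteration.
\end{enumerate}
\end{theorem}

\begin{proof}
If $x\ge z>0$, then $k=\lceil\sqrt{x/z}\rceil$ is at most $2\sqrt{x/z}$, and so
\begin{equation}
\label{choosek}
x/k+zk\le\tfrac52\sqrt{xz}.
\end{equation}

For (i), note that $\cC\subseteq g^k(\cS)$ for every $k$. If $c_1S\ge c_2$ we apply
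\eqref{choosek}. Otherwise the claimed bound exceeds $S$.

For (ii), fix the environment and start the chain from $\psi$. By (1) and (3), its
first $k$ steps all follow $g$ with probability at least $1-2k\delta$. Stationarity
then gives $\psi(g^k(\cS))\ge1-2k\delta$. By Lemma \ref{pasa}, except with
probability $\alpha$, every state which is not isolated has mass at most $2/N$.
The quantity $M$ in \eqref{score} therefore satisfies, for every $k$,
\[
\E M\le\alpha+2k\delta+\frac2N\E|g^k(\cS)|\le\alpha+\frac xk+zk,
\qquad x=\frac{2c_1S}N,\quad z=2\delta+\frac{2c_2}N.
\]
If $x\ge z$, then \eqref{choosek} gives $\E M\le\alpha+\frac52\sqrt{xz}$. If $x<z$
the same bound holds, since $\sqrt{xz}\ge x\ge1\ge M$. Let $r$ be the expression in
parentheses in (ii). Then $\sqrt{xz}\le2r$, so taking $\alpha=r$ gives
$\E M\le6r$. Now use \eqref{score}.

For (iii), take $N=K_0n$, with a constant $K_0\ge1$ large enough that the bound in
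(ii) is at most $\epsilon_1\epsilon_2$, and put $K=4K_0$. The hypothesis gives
$N\le X\le S$ and
\[
N\log_2(8S/N)<4K_0n\log_2(2+S/n)\le X-B.
\]
The claim follows from (ii) and Markov's inequality.
\end{proof}

For $\delta=O(S^{-1/2})$ and $B\le X/2$, the theorem asks for $O(\sqrt S\log S)$
cells. This holds in the setting of \cite{BR17}, where $\kappa=q=1$. It holds
equally for lookahead of any fixed depth and, under (4b), for the optimal policy.
For small constant $\delta$ and large $S$, it asks for a fraction
$O(\delta\log(1/\delta))$ of the full table. Since $T$ is a $\gamma$-contraction
in the $L^2$ norm weighted by $\psi_s\pi(a|s)$, the mean squared error between
$\hat Q$ and the true VF in that norm is at most $H^4M$. It therefore obeys (ii)
with $H^4$ in place of $AH^2$.

When $\delta\to0$, part (iii) shows that $o(S)$ cells suffice for every planner
with $q=o(S)$. Our last result shows that this range of $q$ cannot be extended. It
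also shows that (1), (2) and (3) alone give no sublinear guarantee. Finding a long
path by depth-first search is a standard technique (see \cite{KS}).

\begin{proposition}
\label{necessary}
Let $A=4$ and $\delta=0$. Let the entries of $f$ be uniform on $\cS$ and the
rewards uniform on $[0,1]$, all independently, and fix the initial state. For each
constant $0<c\le1/400$ and all large $S$, there is a policy satisfying (4a) with
$q\le4cS$ for which the following holds. For any partition with $X\le cS/50$ cells
chosen without reference to the rewards, and any estimate on that partition,
$\Pr(L\ge1/48)\ge1/48-o(1)$.
\end{proposition}

\begin{proof}
Let $m$ be the largest multiple of $6$ not exceeding $cS$. Whatever its current
state, the planner runs the same depth-first search along the first two actions,
taking a new root whenever the stack is empty. It stops when the stack holds $m/2$
states or when $m$ states have been finished. In the second case there is a set of
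$m$ states whose $2m$ successors all lie in that set or in a further set of $m/2$
states. This has probability at most
\[
\binom Sm\binom S{m/2}\Big(\frac{3m}{2S}\Big)^{2m}
\le\big(15\sqrt{m/S}\big)^m\le(3/4)^m.
\]

With probability $1-o(1)$, then, the search finds a route through $m/2$ distinct
states. The planner reads the third action at the last $m/6$ of them. With
probability $1-o(1)$ one of these entries leads to one of the first $m/6$, closing
a cycle $\cZ$ of at least $m/6$ states. The policy follows this cycle on $\cZ$ and
takes the fourth action elsewhere (everywhere, if the construction fails). At most
$3m+m/6+1\le4cS$ entries are read per decision.

The entries for the fourth action are independent of $\cZ$, and $\cZ$ contains a
constant fraction of the states. So with probability $1-o(1)$ the agent reaches
$\cZ$ before repeating a state, and $\psi$ is uniform on $\cZ$.

Condition on such an $f$ and on the partition. The Bellman errors at the pairs
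$(s,\sigma(s))$, $s\in\cZ$, form the vector of their rewards minus an element of a
fixed subspace of dimension at most $4X$. For large $S$ we have $4X\le|\cZ|/2$. Let
$Y$ be the squared distance from the reward vector to this subspace, divided by
$|\cZ|$. Then $L\ge Y$ and $0\le Y\le1$. The rewards are independent with variance
$1/12$, so $\E Y\ge(|\cZ|-4X)/(12|\cZ|)\ge1/24$. Hence $\Pr(Y\ge1/48)\ge1/48$.
\end{proof}

The final paragraph of this proof also applies to a constant $\sigma$, which
belongs to both of our classes. By the birthday problem its cycle has length of
order $\sqrt S$ with probability bounded away from zero. Thus, for bounded $q$ or
under (4b), the bound $O(\sqrt S\log S)$ is within a logarithmic factor of the best
guarantee available to any unsupervised aggregation. We do not claim that the
logarithm is necessary.

\section{Discussion}

Unsupervised aggregation relies on the agent staying within a small part of the
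state space. Theorem \ref{main} shows that, in random and nearly deterministic
environments, this behaviour survives when the agent chooses its actions in order
to collect reward. For a planner, the reason is that each decision involves few
transitions. For the optimal policy, the reason is that even the exact VF leaves
most transitions widely spread. Lemmas \ref{planner} and \ref{optimal} make no
reference to PASA, so they apply to any architecture which can focus on frequently
visited states.

The result still concerns the evaluation of one policy at a time. It shows that
PASA can represent the value of an optimal policy where that policy spends its
time. It does not show that SARSA with PASA will find such a policy, and it gives
no bound on the number of iterations required. The constants and the powers of $H$
have not been optimised, and we do not know whether $\sqrt{qS}$ is the right order
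for intermediate $q$. Two further cases remain open: the exact optimal policy for
an arbitrary non-random reward function, and the intermediate policies of exact
policy iteration after its first step.

\end{document}
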